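# On Shapley Value Approximation Beyond the Monte Carlo Rate for Weighted Voting, Airport and Other Single-Index Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available guarantees for sampling estimators of the Shapley value require a number of evaluations proportional to $\varepsilon^{-2}$ for error $\varepsilon$. Two standard test families, weighted voting games and airport games, share a property that these estimators do not use: the worth of a coalition is a nondecreasing function of its total weight. We determine, up to logarithmic factors, the cost of estimating all $n$ Shapley values of such a game when both the weights and the function are unknown. We prove that (i) a polynomial-time adaptive algorithm reaches Euclidean error $\varepsilon$ with $\tilde O(n+1/\varepsilon)$ evaluations; (ii) the optimal cost is $\tilde\Theta(\min\{\varepsilon^{-2},\,n+\varepsilon^{-1}\})$, already for weighted voting games; and (iii) at high accuracy, every estimator that chooses its coalitions in advance needs $\tilde\Omega(n/\varepsilon)$ evaluations. A variant of the algorithm is unbiased on arbitrary games with values in $[0,1]$.

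**Keywords:** cooperative game theory; Shapley value; weighted voting games; adaptive sampling; query complexity

## 1. Introduction

The Shapley value [1] solves a weighted least squares problem [2]. This fact underlies KernelSHAP [3], Unbiased KernelSHAP (UKS) [4] and the estimators of Benati et al. [5]. Finite-sample guarantees are now available for these and related methods [6,7]. For bounded games, Li et al. [8] reach Euclidean error $\varepsilon$ with $O(n/\varepsilon^2)$ evaluations. Fitted surrogates [9] and optimized sampling laws [10] reduce the constant in front of the Monte Carlo rate. Sequential selection of coalitions works well empirically [11], but we know of no proof that it improves the rate.

Pollmann and Staudacher [12] analyze the estimators of [5] under the names LSS, S-LSS and SRS-LSS. In their experiments, weighted voting games and airport games rank the estimators differently from machine learning problems, and they ask which properties of the characteristic function are responsible. Our starting point is a property common to these two families. Both have the form

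$$v(S)=g\Big(\sum_{i\in S}w_i\Big),\qquad w_i\ge0,\quad g\text{ nondecreasing}. \tag{1}$$

The same form contains nonnegative additive games, for which regression leaves no residual, and monotone cardinality games, for which stratification by size leaves no variance. We ask how well *any* estimator can do on (1) when it knows neither $w$ nor $g$.

The closest earlier work in game theory is that of Bachrach et al. [13]. They estimate a power index of a black-box simple game from $O(\varepsilon^{-2})$ samples and rule out superpolynomial accuracy at polynomial cost. In learning theory, Diakonikolas et al. [14] learn a halfspace with $\tilde O(n+1/\varepsilon)$ queries, under the Gaussian distribution and with queries anywhere in $\mathbb R^n$. Abasi et al. [15] treat small integer weights. Kane et al. [16] use comparisons of weighted sums, which are unavailable wherever $g$ is flat. Our setting differs in three ways. Only coalitions can be queried. The function $g$ may have exponentially many levels. Finally, the Shapley value involves all coalition sizes, whereas a product distribution concentrates on $O(\sqrt n)$ of them.

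With $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hiding logarithmic factors, our results are the following:

- We approximately order the players of any complete game with a nearly linear number of evaluations (Theorem 1).
- We estimate the Shapley value of every game (1) with $\tilde O(n+1/\varepsilon)$ evaluations, in polynomial time and with no condition on the size or spacing of the weights (Theorems 2 and 3).
- We show that the optimal cost is $\tilde\Theta(\min\{\varepsilon^{-2},n+\varepsilon^{-1}\})$ (Theorem 4). In particular, error $1/n$ costs essentially no more than error $1/\sqrt n$.
- We show that non-adaptive estimators, including all five studied in [12], need $\tilde\Omega(n/\varepsilon)$ evaluations, however their data are processed (Theorem 5).

Section 2 introduces the games, and Section 3 collects the probabilistic tools. Section 4 orders the players, and Section 5 uses the order to learn the game. Section 6 derives the estimators and the lower bounds. Section 7 concludes.

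## 2. Preliminaries on Cooperative Games and the Shapley Value

### 2.1. Games and Estimators

Let $N=\{1,\dots,n\}$. Unless stated otherwise, a game is a monotone function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. Its Shapley value $\boldsymbol\phi$ lists the expected marginal contributions of the players in a uniformly random order.

An estimator sees $v$ only through evaluations. It is *non-adaptive* if its choice of coalitions does not depend on the values returned. It has *error* $\varepsilon$ on a class of games if $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\varepsilon^2$ for every game in the class. In running times, real arithmetic and uniform random numbers have unit cost.

### 2.2. Single-Index Games and Complete Games

We call a game of the form (1) a *single-index game* and write $w(S)=\sum_{i\in S}w_i$. These are finite versions of the scalar measure games of Aumann and Shapley [17].

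Weighted voting games have $g(y)=\mathbb 1_{y\ge q}$ for a quota $q$. The airport game $v(S)=\max_{i\in S}c_i$ with $0\le c_1\le\dots\le c_n=1$ has $w_i=2^i$, $g(0)=0$ and $g(y)=c_{\lfloor\log_2y\rfloor}$ for $y\ge2$.

A game is *complete* (compare [18]) if there is a linear order $\succ$ on $N$ such that $i\succ j$ implies $v(S\cup i)\ge v(S\cup j)$ whenever $i,j\notin S$. We then call $i$ *stronger* than $j$. Single-index games are complete. Both classes are closed under passing to the dual game $v^*(S)=1-v(N\setminus S)$.

### 2.3. The Least Squares Formula as an Integral

Let $\mathbf z(S)$ be the indicator vector of $S$, and put $\bar{\mathbf z}(S)=\mathbf z(S)-\frac{|S|}{n}\mathbf 1$. The formula behind LSS and UKS ([12], Equations (23)–(26)) is

$$\boldsymbol\phi=\frac{v(N)}n\mathbf 1+\sum_{0<|S|<n}m(|S|)\,v(S)\,\bar{\mathbf z}(S),\qquad m(s)=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}.$$

Let $\mu_p(S)=p^{|S|}(1-p)^{n-|S|}$. A *point* is a triple $x=(p,S,t)$ with $p,t\in(0,1)$. Define

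$$F(x)=\mathbb 1_{v(S)>t},\qquad \kappa(dx)=\mu_p(S)\,\frac{dp\,dt}{p(1-p)}.$$

Let $X^\circ$ be the set of points with $0<|S|<n$. The beta integral shows that each such $S$ has $\kappa$-mass $m(|S|)$. Hence

$$\boldsymbol\phi=\frac{v(N)}n\mathbf 1+\int_{X^\circ}F\,\bar{\mathbf z}\,d\kappa,\qquad \kappa(X^\circ)=2H_{n-1},\qquad \int_{X^\circ}\bar z_i^{\,2}\,d\kappa=\frac{n-1}n, \tag{2}$$

where $H_{n-1}$ is the harmonic number. After normalization, the law of $S$ under $\kappa$ on $X^\circ$ is the sampling distribution of UKS.

From now on, $T\ge n$ is a power of two that exceeds a sufficiently large absolute constant, and $L=\log_2T$. All constants in $O(\cdot)$ are absolute. Most of the work takes place on

$$X=\{x:T^{-2}\le p\le\tfrac12\},\qquad \nu(dx)=\mu_p(S)\,\frac{dp\,dt}{p}.$$

On $X$ we have $\kappa\le2\nu$, and $\Lambda:=\nu(X)\le2L$. For $u:2^N\to\mathbb R$, put $\|u\|=\int_X|u(S)|\,d\nu$. This norm is invariant under permutations of the players. If $\tilde F$ belongs to a second game $\tilde v$, then $\nu\{F\ne\tilde F\}=\|v-\tilde v\|$.

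## 3. Preliminaries on Sampling and Learning

### 3.1. Two Standard Bounds

Hoeffding's inequality [19] states that a sum of independent variables with ranges of lengths $\ell_j$ exceeds its mean by at least $a\ge0$ with probability at most $\exp(-2a^2/\sum_j\ell_j^2)$. The same bound holds for the lower tail.

We also use the bound of Blumer et al. [20]. Suppose that $M\ge d\ge1$ independent samples are labeled by a member of a class of VC dimension at most $d$. With probability at least $1-\theta$, every member consistent with the labels has error at most $\frac2M\big(d\log_2\frac{2eM}d+\log_2\frac2\theta\big)$. Taking $\theta=1/M$, any consistent member has expected error

$$O(d\log M/M). \tag{3}$$

Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$.

### 3.2. Sampling Pivotal Players

A *draw* gives the players independent uniform arrival times in $(0,1)$ and picks a uniform level $t\in(0,1)$. It then finds, by bisection, the first player $i$ whose arrival lifts the worth above $t$. This costs at most $\lceil\log_2n\rceil$ evaluations. The next bound is the classical sampling method of Mann and Shapley [21] combined with bisection.

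**Proposition 1.** *Error $\varepsilon$ is attainable on all games with $\lceil\varepsilon^{-2}\rceil\lceil\log_2n\rceil$ evaluations.*

**Proof.** Given the arrival order, player $i$ is found with probability equal to its marginal contribution. A draw therefore returns $i$ with probability $\phi_i$. The empirical frequencies of $\tau$ draws have total variance at most $1/\tau$. □

A *context* is a point $c=(p,S,t)\in X$ with $v(S)\le t$. A player $i\notin S$ *completes* $c$ if $v(S\cup i)>t$. Let $d(c)$ be the number of such players, and give contexts the measure

$$\lambda(dc)=\mu_p(S)\,\frac{dp\,dt}{1-p}.$$

A draw produces a pair $(c,i)$, where $p$ is the arrival time of $i$ and $S$ is the set of earlier players. We ignore the draw if $c\notin X$. Each pair $(c,i)$ in which $i$ completes $c$ has density exactly $\lambda(dc)$. The context alone has density $d(c)\lambda(dc)\le n\lambda(dc)$.

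Since $\int_0^{1/2}dp/(1-p)<1$, an event whose $\mu_p$-probability is at most $\theta$ for all $p$ and $t$ has $\lambda$-mass at most $\theta$.

## 4. Ordering the Players of a Complete Game

In this section, $v$ is any complete game. Two players can be compared only through a context that exactly one of them completes, and such contexts may be very rare. We therefore aim for an order whose mistakes have little effect on the game.

Recursive approximate halving is familiar from sorting networks [22]. Searching for a random inversion and then comparing a whole group against it is used by Goswami and Jacob [23]. Here we must also cope with the fact that a context gives no comparison for its own members.

Fix

$$\gamma=\frac1{8L},\qquad b=2^{16}L^3,\qquad \eta=T^{-8}.$$

### 4.1. Routing Contexts

An *initial segment* consists of the $k$ strongest players, for some $k\ge0$. Let $I(c)$ be the shortest initial segment containing all players who complete $c$. By completeness, these players form exactly the set $I(c)\setminus S$.

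Let $C\subseteq N$ with $|C|>b$. To route $c$ at $C$, sample $b$ players from $C\setminus S$ uniformly with replacement. The context *goes right* if at least half of them complete it. It *goes left* otherwise, and also if $C\setminus S=\emptyset$.

We regard the random seeds for these tests, one for each possible tree node, as part of the context, and extend $\lambda$ accordingly. Call $c$ *regular at $C$* if the applicable condition holds:

- $c$ goes left, and $|C\cap I(c)|\le(\frac12+\gamma)|C|$;
- $c$ goes right, $|C\cap I(c)|\ge(\frac12-\gamma)|C|$, and $d(c)\ge|C|/8$.

**Lemma 1.** *For fixed $C$, the contexts that are not regular at $C$ have $\lambda$-mass at most $\eta$.*

**Proof.** Fix $p\le\frac12$ and $t$. By Hoeffding's inequality, except with probability $2(n+1)e^{-8L}$, all initial segments $I$ satisfy

$$\big|\,|(C\cap I)\setminus S|-(1-p)|C\cap I|\,\big|\le\gamma|C|/16.$$

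In that case $|C\setminus S|\ge|C|/4$, and the fraction of completing players in $C\setminus S$ is within $\gamma/2$ of $|C\cap I(c)|/|C|$. The sampled fraction is within a further $\gamma/2$, except with probability $2e^{-8L}$. This gives both bounds on $|C\cap I(c)|$.

If $c$ goes right, we also obtain $d(c)\ge(\frac12\cdot\frac38-\frac1{128})|C|\ge|C|/8$. Finally, $(2n+4)e^{-8L}\le\eta$. □

### 4.2. The Splitting Algorithm

Algorithm 1 builds a binary tree on a set $P\subseteq N$. A node $C$ is *active* if $|C|>b$, and a *leaf* otherwise. A context is routed from the root by applying the test above at each active node.

**Algorithm 1** Split($P$)

Make $P$ the root. For $\ell=0,\dots,2L-1$:

1. Set $A_C=B_C=\emptyset$ for every active node $C$ of depth $\ell$.
2. Repeat the following $T$ times.
   - Make a fresh draw $(c,i)$. Skip it unless $c$ reaches an active node $C$ of depth $\ell$.
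   - With probability $\frac12$ let $j=i$; otherwise choose $j\in C$ uniformly. Skip the draw unless $j\in C\setminus S$.
   - If $c$ goes left at $C$, $j$ completes $c$, and $j\notin A_C$, add all completing players of $C\setminus S$ to $A_C$.
   - If $c$ goes right at $C$, $j$ does not complete $c$, and $j\notin B_C$, add all non-completing players of $C\setminus S$ to $B_C$.
3. For each active $C$ of depth $\ell$, discard $A_C\cap B_C$. The left child is $A_C\setminus B_C$ and the right child is $B_C\setminus A_C$. The *middle set* $C\setminus(A_C\cup B_C)$ is not split further.

We call an addition to $A_C$ or $B_C$ a *scan*. It costs at most $|C|$ evaluations.

Say that $c$ *visits* an active node $C$ if it reaches $C$ and is regular at $C$ and at all ancestors of $C$. Lemmas 2–5 concern the *ideal run*, which also skips a context that reaches $C$ without visiting it. We return to the actual run in Theorem 1.

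**Lemma 2.** *All nodes of depth $2L$ are leaves, and at most $|P|/2$ players are discarded.*

**Proof.** By regularity, $A_C$ lies among the $(\frac12+\gamma)|C|$ strongest members of $C$, and $B_C$ lies among the $(\frac12+\gamma)|C|$ weakest. Thus each child has size at most $\frac58|C|$, and $|A_C\cap B_C|\le2\gamma|C|$. Nodes of equal depth are disjoint, so at most $2L\cdot2\gamma|P|=|P|/2$ players are discarded. □

Fix an active node $C$ and a side, left or right. A draw *reports* $j\in C$ on the left if its context visits $C$ and goes left, $j$ is the selected player, and $j$ completes the context. It reports $j$ on the right if its context visits $C$ and goes right, $j\notin S$ is selected, and $j$ does not complete the context.

Let $\pi(j)$ be the probability of reporting $j$ on the fixed side, given the tree down to the depth of $C$. Let $U_k$ be the set $C\setminus A_C$, respectively $C\setminus B_C$, after $k$ draws at this depth.

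**Lemma 3.** *For $0\le k\le T$, we have $\mathbb E\,\pi(U_k)\le2b^2/(k+1)$.*

**Proof.** We treat the left side. For the right side, exchange stronger and weaker. Condition on $U=U_k$, and suppose that $u=\pi(U)>0$.

If some $j\in U$ has $\pi(j)\ge u/b$, then the next draw removes $j$ with probability at least $\pi(j)$. The expected decrease of $u$ is at least $u^2/b^2$.

Otherwise, take a $\pi$-median of $U$ in the order $\succ$. Let $U^+$ and $U^-$ be the stronger and the weaker part of $U$, both including the median. Each has mass at least $u/2$. With probability at least $u/2$, a member of $U^-$ is reported, and the resulting scan removes all of $U^+\setminus S$.

We have $\sum_{j\in U^+}\pi(j)^2\le2\pi(U^+)^2/b$. Under $\mu_p$, the mean of $\pi(U^+\setminus S)$ is at least $\pi(U^+)/2$. Hoeffding's inequality gives

$$\mu_p\{\pi(U^+\setminus S)<\pi(U^+)/4\}\le e^{-b/16}\le\eta.$$

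A draw has such a set $S$ with probability at most $n\eta$. The expected decrease is therefore at least $(u/2-n\eta)\,u/8$.

In both cases, the expected decrease is at least $u^2/b^2-n\eta$. By Jensen's inequality, the nonincreasing sequence $x_k=\mathbb E\,\pi(U_k)$ satisfies

$$x_{k+1}\le x_k-x_k^2/b^2+n\eta.$$

If $x_k<1/T$, the claim holds. Otherwise $n\eta\le x_l^2/(2b^2)$ for all $l\le k$, so $1/x_{l+1}\ge1/x_l+1/(2b^2)$ for $l<k$. Summing and using $x_0\le1$ proves the claim. □

For $j\in P\setminus S$, call $(c,j)$ a *miss* if $c$ is irregular somewhere on its route, or if $c$ visits a node $C\ni j$ at which one of the following holds for the final sets $A_C$ and $B_C$:

- $c$ goes left, $j$ completes $c$, and $j\notin A_C$;
- $c$ goes right, $j$ does not complete $c$, and $j\notin B_C$.

Put $y_j=\lambda\{c:(c,j)\text{ is a miss}\}$.

**Lemma 4.** *The ideal run uses $O(L^8T)$ evaluations in expectation, and $\mathbb E\sum_{j\in P}y_j=O(L^8/T)$.*

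**Proof.** By Lemma 3, each side of each node is scanned $\sum_{k<T}\mathbb E\,\pi(U_k)=O(b^2L)$ times in expectation. The node sizes sum to at most $n$ at each depth, so all scans cost $O(b^2L^2n)$. Drawing and routing cost $O(bL^2T)$. This proves the first claim.

There are at most $2Ln$ active nodes. By Lemma 1, irregular contexts contribute at most $2Ln^2\eta\le1/T$ to $\sum_jy_j$.

Now fix a node $C$ and a side. Relative to $\lambda$, an eligible pair $(c,j)$ is reported with density

$$\frac12+\frac{d(c)}{2|C|}\quad\text{on the left},\qquad \frac{d(c)}{2|C|}\quad\text{on the right}.$$

Consider the route from the root through this side of $C$. If it never turns right, the density is at least $\frac12$, so the misses here have total mass at most $2\pi(U_T)$. Otherwise, let $C'$ be the first node at which it turns right. Regularity gives $d(c)\ge|C'|/8$, so the misses have total mass at most $16\,\pi(U_T)\,|C|/|C'|$.

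Every possible $C'$ lies on the leftmost branch, so there are at most $2L$ of them. At a fixed depth, the nodes associated with $C'$ are disjoint subsets of $C'$, and each has two sides. The coefficients of the terms $\pi(U_T)$ at that depth thus sum to at most $2+64L$. Summing over depths and applying Lemma 3 gives $O(L^2b^2/T)$. □

### 4.3. From the Tree to Chains

List the players who were not discarded recursively: first the left subtree, then the middle set, then the right subtree. Leaves and middle sets are listed in any order. Split this list into $b$ sublists according to position modulo $b$, and call them *chains*. No chain contains two members of one leaf.

In analogy with the quantities $a_i$ of [5,12], put $a_i=\int_X\mathbb 1_{i\in S}\,v(S)\,d\nu$. Then

$$a_j-a_i=\int_{T^{-2}}^{1/2}\ \sum_{S\not\ni i,j}\frac{\mu_p(S)}{1-p}\big(v(S\cup j)-v(S\cup i)\big)\,dp. \tag{4}$$

By completeness, all summands have the same sign. Thus $i\succ j$ implies $a_i\ge a_j$, and the transposition $(i\,j)$ satisfies

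$$\|v-v\circ(i\,j)\|=2|a_i-a_j|. \tag{5}$$

**Lemma 5.** *If $i$ precedes $j$ in a chain, then $a_j-a_i\le y_i+y_j$.*

**Proof.** By (4), $a_j-a_i$ is at most the $\lambda$-mass of the contexts $c$ with $i,j\notin S$ that $j$ completes and $i$ does not. Suppose that for such a context neither $(c,i)$ nor $(c,j)$ is a miss.

Let $C$ be an active node on the route of $c$ that contains both players. If $c$ goes left, then $j\in A_C$. Since $j$ is not discarded, it belongs to the left child, and so does the earlier player $i$. If $c$ goes right, then $i$ belongs to the right child, and so does the later player $j$. Starting at the root, we conclude that both players lie in one leaf, which is impossible. □

Call a game *sorted* along a family of chains if replacing a member of a coalition by an earlier non-member from the same chain never lowers the worth.

**Theorem 1.** *There is a polynomial-time algorithm that makes $O(L^9T)$ evaluations of a complete game $v$ and, with probability at least $0.95$, partitions $N$ into at most $bL$ chains with the following property. Some game $\tilde v$ that is sorted along these chains satisfies*

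$$\|v-\tilde v\|=O(L^9/T).$$

**Proof.** Apply Algorithm 1 to $N$, then to the discarded players, and so on. First consider ideal runs. By Lemma 2, at most $L$ runs are needed. For each player $j$, take $y_j$ from the run that placed $j$ in a chain.

Let $\sigma$ map the $k$-th player of each chain to the $k$-th strongest player of that chain. The game $\tilde v=v\circ\sigma$ is sorted.

Within one chain, let $\alpha_i$ be the maximum of $a_j-y_j$ over $j=i$ and all later players $j$. The sequence $\alpha$ is nonincreasing, and Lemma 5 gives $|a_i-\alpha_i|\le y_i$. Rearranging a sequence in nonincreasing order does not increase its $\ell_1$-distance from a nonincreasing sequence. Hence $\sum_i|a_{\sigma(i)}-\alpha_i|\le\sum_iy_i$, and so $\sum_i|a_i-a_{\sigma(i)}|\le2\sum_iy_i$.

Since the norm is permutation invariant, $\|v-v\circ\sigma\|$ is subadditive under composition of permutations. Each cycle of $\sigma$ is a product of transpositions $(i\ \sigma(i))$, with each $i$ used at most once. By (5),

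$$\|v-\tilde v\|\le2\sum_i|a_i-a_{\sigma(i)}|\le4\sum_iy_i.$$

By Lemma 4 and Markov's inequality, the ideal runs satisfy both asserted bounds with probability at least $0.96$.

The actual runs agree with the ideal runs until an irregular context is drawn. There are at most $2L^2T$ draws, and each is irregular somewhere with probability at most $2Ln\cdot n\eta$. The runs therefore differ with probability less than $0.01$. To make the cost bound unconditional, the algorithm aborts when it exceeds the evaluation budget or violates a bound of Lemma 2. □

## 5. Learning a Single-Index Game from Its Chains

Let $v$ now be a single-index game. Fix chains as in Theorem 1, and put $\delta=\|v-\tilde v\|$. The game $\tilde v$ and its indicator $\tilde F$ appear only in the analysis.

We learn $F$ at resolutions $K$ that double from step to step. At resolution $K$ there are $\tilde O(K)$ unknown parameters, while the previous resolution leaves only mass $\tilde O(1/K)$ undecided. These two factors cancel in (3). Sampling only in an undecided region is the principle of Cohn et al. [24]. The task here is to construct such a region.

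### 5.1. Cells and Rounding

Append null players to each chain until its length has the form $2^k-1$. There are then at most $2n$ players. The game $\tilde v$ stays sorted and $\delta$ is unchanged. A point of the original game is extended by including each new player independently with probability $p$.

Divide each chain into consecutive *layers* of sizes $1,2,4,\dots$. A chain has at most $L+1$ layers, each of size at most $T$.

Let $K$ be a power of two with $K_0\le K\le T$, where $K_0$ is the least power of two not below $64L$. A layer of size at most $K$ is *fine* and is divided into singleton *buckets*. A larger layer is *coarse* and is divided into $K$ consecutive buckets of equal size.

The *$K$-cell* of $(p,S,t)$ consists of the points with the same $p$, the same $\lfloor Kt\rfloor$, and the same number of members in every bucket. The $2K$-cells refine the $K$-cells.

We define a random map $\rho_K$ that selects one point in each cell. Partition each bucket of size $2^k$ uniformly at random into *blocks* of sizes $1,1,2,\dots,2^{k-1}$; a singleton is one block. For each count from $0$ to $2^k$, fix in advance a set of block indices with that total size. The map $\rho_K$ replaces the members of $S$ in each bucket by the corresponding union of blocks. It replaces $t$ by $(\lfloor Kt\rfloor+\zeta)/K$, with a single uniform $\zeta\in(0,1)$. Put

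$$G_K=F\circ\rho_K,\qquad \tilde G_K=\tilde F\circ\rho_K,\qquad D=bL(L+1)^2+1=O(L^6).$$

**Lemma 6.**

*(a) We have $\mathbb E\,\nu\{G_K\ne\tilde G_K\}=\delta$ and $\nu\{G_T\ne F\}\le\Lambda/T$.*

*(b) Given $\rho_K$, the function $G_K$ is a homogeneous halfspace in at most $KD$ known binary features.*

**Proof.** (a) For fixed $x$, the point $\rho_K(x)$ is uniform in the cell of $x$. Thus $\rho_K$ preserves $\nu$ on average. For $K=T$, all buckets are singletons and $t$ moves only within an interval of length $1/T$.

(b) As features, use the indicators of the blocks selected by $\rho_K(x)$ and of the $K$ possible values of $\lfloor Kt\rfloor$. Give a block $B$ the coefficient $w(B)$. Give the value $k$ the coefficient $-\min\{w(S):v(S)>(k+\zeta)/K\}$. By (1), the resulting linear form is nonnegative exactly when $G_K(x)=1$. □

### 5.2. Coupling Coalitions at Neighboring Densities

Write $S\preceq_KS'$ if there is an injection from $S$ to $S'$ that fixes the members of fine layers and sends every other member to a strictly earlier bucket of its chain. This relation depends only on the bucket counts.

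It implies $\tilde v(S)\le\tilde v(S')$. Indeed, in each chain the $k$-th member of $S'$ is no later than the $k$-th member of $S$. We can therefore move the members of $S$ forward for $k=1,2,\dots$ and then add the remaining players.

**Lemma 7.** *Let $p'=e^{16/K}p\le\frac12$. There is a coupling of $S\sim\mu_p$ and $S'\sim\mu_{p'}$ such that $S\preceq_KS'$ with probability at least $1-1/T$. Either set can be sampled given the other in polynomial time.*

**Proof.** Take independent $Y\sim\mu_p$ and $Z\sim\mu_\beta$, where $\beta=(p'-p)/(1-p)\ge16p/K$. Then $S'=Y\cup Z$ has law $\mu_{p'}$.

On fine layers, let $S$ agree with $Y$. On a coarse layer, copy the membership pattern of bucket $k$ of $Y$ into bucket $k+1$ of $S$, for $k<K$. It remains to fill the first bucket.

If this bucket has $s$ players, the preceding layer has $sK/2$ players. Assign to each player $j$ of the first bucket its own group $W_j$ of $K/2$ players from that layer. Given $Y$, the event $E_j$ that $Z$ meets $W_j\setminus Y$ has probability

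$$\theta_j=1-(1-\beta)^{|W_j\setminus Y|}.$$

If $\theta_j\ge p$, put $j$ into $S$ with probability $p/\theta_j$ when $E_j$ occurs, and never otherwise. If $\theta_j<p$, put $j$ into $S$ independently with probability $p$. The groups are disjoint. Given $Y$, these new membership bits are thus independent with mean $p$, and so $S\sim\mu_p$.

If $\theta_j\ge p$ for all $j$, then $S\preceq_KS'$. The injection sends each copied member to its original in $Y$, and each member $j$ of a first bucket to a player of $(Z\cap W_j)\setminus Y$.

By Hoeffding's inequality, $|W_j\setminus Y|\ge K/8$ for all $j$, except with probability $2ne^{-K/16}\le1/T$. In that case $\theta_j\ge1-e^{-2p}\ge p$.

Given $S'$, sample $(Y,Z)$ coordinate by coordinate and apply the construction. Given $S$, we know the new bits and all of $Y$ except the last buckets of the coarse layers. The new bits are independent of $Y$, so these buckets are filled according to $\mu_p$. The parts of $Z$ in the different groups are then conditionally independent. Each has a product law reweighted only according to whether $E_j$ occurs, which can be sampled one coordinate at a time. The remaining coordinates of $Z$ keep their original law. □

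Let $X_K$ consist of the points of $X$ for which $e^{\pm16/K}p\in[T^{-2},\frac12]$ and $t\pm1/K\in(0,1)$. Its complement has mass $\omega_K=\nu(X\setminus X_K)$, where

$$2\Lambda/K\le\omega_K\le(32+2\Lambda)/K. \tag{6}$$

For $x\in X_K$, use Lemma 7 in both directions to draw

$$x^+=(e^{16/K}p,\ S^+,\ t-1/K),\qquad x^-=(e^{-16/K}p,\ S^-,\ t+1/K).$$

These random maps have two properties.

**(P1)** Each maps the restriction of $\nu$ to $X_K$ onto the restriction of $\nu$ to a subset of $X$ whose complement has mass $\omega_K$. This holds because $dp\,dt/p$ is invariant under scaling $p$ and shifting $t$.

**(P2)** Outside an event of mass at most $2\Lambda/T$, we have $\tilde G_K(x^-)\le\tilde G_{2K}(x)\le\tilde G_K(x^+)$. This follows from $S^-\preceq_KS\preceq_KS^+$, since rounding keeps each of the three points in its $K$-cell and their levels lie in consecutive intervals.

### 5.3. The Refinement Algorithm

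A *predictor* is a randomized procedure that maps points to $\{0,1\}$ without evaluating $v$. Choose $M=O(TDL)$ so that, for $d=2KD$, the bound (3) is at most $K/T$ for every $K$.

**Algorithm 2** Refine

1. Draw $M$ points from $\nu/\Lambda$ and label them by $G_{K_0}$. Let $h_{K_0}$ be a consistent halfspace in the features of Lemma 6.
2. For $K=K_0,2K_0,\dots,T/2$, define $h_{2K}(x)$ as follows.
   - If $x\in X_K$, draw $x^-$ and $x^+$. Return $1$ if $h_K(x^-)=1$. Otherwise, return $0$ if $h_K(x^+)=0$.
   - In all remaining cases, call $x$ *undecided* and return $f_{2K}(x)$.

   The halfspace $f_{2K}$ is fitted once. It is consistent with $M$ independent points, drawn from $\nu/\Lambda$ conditioned on being undecided and labeled by $G_{2K}$.
3. Output $h_T$.

Each label costs one evaluation. By Lemma 6(b), consistent halfspaces exist and can be found by linear programming. One call of $h_K$ makes $O(K)$ recursive calls. By (6), a random point is undecided with probability at least $2/K$, so rejection sampling takes polynomial expected time and no evaluations.

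**Proposition 2.** *Algorithm 2 makes $O(L^8T)$ evaluations, and*

$$\mathbb E\,\nu\{h_T\ne F\}=O(L\delta+L^2/T).$$

**Proof.** There are at most $L$ fits, each with $M=O(L^7T)$ labels.

In the rest of the proof, all masses are averaged over the randomness of training and prediction. Let $e_K^{+}$ be the mass of $\{h_K=1,G_K=0\}$ and $e_K^{-}$ that of $\{h_K=0,G_K=1\}$. Put $e_K=e_K^++e_K^-$. By (3), $e_{K_0}\le\Lambda K_0/T=O(L^2/T)$.

*Decided points.* By (P1), (P2) and Lemma 6(a), the inequalities

$$G_K(x^-)\le G_{2K}(x)\le G_K(x^+) \tag{7}$$

hold on $X_K$ outside an event of mass at most $\Delta=3\delta+2\Lambda/T$. Suppose that (7) holds. A wrong decision $1$ then forces $h_K(x^-)=1$ and $G_K(x^-)=0$. A wrong decision $0$ forces $h_K(x^+)=0$ and $G_K(x^+)=1$. By (P1), wrong decisions have mass at most $e_K^++e_K^-+\Delta=e_K+\Delta$.

*Undecided points.* Property (P1) gives

$$\mathbb E\int_{X_K}\big(G_K(x^+)-G_K(x^-)\big)\,d\nu\le\omega_K.$$

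The integrand is negative only where (7) fails. The event $\{G_K(x^-)=0,\ G_K(x^+)=1\}$ therefore has mass at most $\omega_K+\Delta$.

An undecided point of $X_K$ outside this event has a false $0$ at $x^-$ or a false $1$ at $x^+$. Including $X\setminus X_K$, the undecided mass is thus at most $2\omega_K+\Delta+e_K$.

Given the earlier training and $\rho_{2K}$, the halfspace $f_{2K}$ errs on an expected fraction at most $K/T$ of the undecided mass. Using (6), we obtain

$$e_{2K}\le e_K+\Delta+\frac KT\,(2\omega_K+\Delta+e_K)\le\Big(1+\frac KT\Big)e_K+O\Big(\delta+\frac LT\Big).$$

The values $K/T$ sum to less than $1$, so the product of the factors $1+K/T$ is less than $3$. Hence $e_T=O(L\delta+L^2/T)$, and Lemma 6(a) finishes the proof. □

### 5.4. A Predictor for All Coalition Sizes

For a trained predictor $h$, put $\operatorname{err}(h)=\int_{X^\circ}\mathbb P(h(x)\ne F(x))\,d\kappa$.

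**Theorem 2.** *From $O(L^{10}T)$ evaluations of a single-index game, one can construct a predictor $h$ such that $\operatorname{err}(h)=O(L^{10}/T)$ with probability at least $1-T^{-2}$. Training and prediction take expected time polynomial in $T$.*

**Proof.** On $X$, apply Theorem 1 and then Algorithm 2.

For $\frac12<p\le1-T^{-2}$, do the same for the dual game $v^*$. The map $(p,S,t)\mapsto(1-p,N\setminus S,1-t)$ preserves $\kappa$, and almost everywhere it turns the indicator of $v^*$ into $1-F$.

The remaining points of $X^\circ$ have $\kappa$-mass at most $4nT^{-2}\le4/T$, because $\mu_p\{S\ne\emptyset\}\le np$. We predict $0$ on them, and also whenever a step aborts or a linear program is infeasible.

By Theorem 1, Proposition 2 and Markov's inequality, the resulting predictor has error $O(L^{10}/T)$ with probability at least $0.8$. Call it *good* in that case.

Let $h$ be the majority vote of $40L+1$ independent copies. By Hoeffding's inequality, at least two thirds of them are good with probability at least $1-T^{-2}$. Wherever the majority is then wrong, at least one sixth of all copies are both good and wrong. The error of $h$ is thus at most six times the bound for a good copy. □

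## 6. The Cost of Approximating Shapley Values

### 6.1. Two Estimators

Draw independent points $x_k$ and $x_k'$ from $\kappa/(2H_{n-1})$ on $X^\circ$, with coalitions $S_k$ and $S_k'$. To do so, draw $S$ as in UKS, draw $p\sim\mathrm{Beta}(|S|,n-|S|)$, and draw $t$ uniformly. With $h$ from Theorem 2, define

$$\hat{\boldsymbol\phi}=\frac{v(N)}n\mathbf 1+\frac{2H_{n-1}}{T^3}\sum_{k=1}^{T^3}h(x_k)\,\bar{\mathbf z}(S_k),$$

$$\hat{\boldsymbol\phi}^{\mathrm u}=\hat{\boldsymbol\phi}+\frac{2H_{n-1}}{T}\sum_{k=1}^{T}\big(F(x_k')-h(x_k')\big)\,\bar{\mathbf z}(S_k').$$

The first estimator is UKS applied to the predictor, so its $T^3$ samples need no evaluations. The second adds a residual correction as in [9].

**Theorem 3.** *Both estimators make $O(L^{10}T)$ evaluations and run in expected polynomial time.*

*(a) On single-index games, $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2=O(L^{21}/T^2)$.*

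*(b) For every $v:2^N\to[0,1]$ with $v(\emptyset)=0$, monotone or not, $\hat{\boldsymbol\phi}^{\mathrm u}$ is unbiased and $\operatorname{Var}[\hat\phi^{\mathrm u}_i]\le4H_{n-1}/T$. On single-index games, $\operatorname{Var}[\hat\phi^{\mathrm u}_i]=O(L^{11}/T^2)$.*

**Proof.** (a) Condition on the training. By (2), the total variance of $\hat{\boldsymbol\phi}$ is at most $2H_{n-1}n/T^3=O(L/T^2)$. Its bias is $\int_{X^\circ}(\mathbb Eh-F)\,\bar{\mathbf z}\,d\kappa$, which is orthogonal to $\mathbf 1$.

Let $\mathbf u\perp\mathbf 1$ be a unit vector, so that $\mathbf u^\top\bar{\mathbf z}(S)=\sum_{i\in S}u_i$. Under any $\mu_p$, this sum has mean zero and exceeds $2\sqrt L$ in absolute value with probability at most $2e^{-8L}$. Under $\mu_{s/n}$, the size $s$ has probability at least $1/(n+1)$. For a uniform coalition of any fixed size, the tail probability is therefore at most $2(n+1)e^{-8L}$.

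The sum never exceeds $\sqrt n$ in absolute value. Taking the supremum over $\mathbf u$, the norm of the bias is at most

$$2\sqrt L\,\operatorname{err}(h)+4H_{n-1}(n+1)\sqrt n\,e^{-8L}=2\sqrt L\,\operatorname{err}(h)+O(1/T).$$

Since always $\operatorname{err}(h)\le2H_{n-1}$, Theorem 2 gives $\mathbb E\operatorname{err}(h)^2=O(L^{20}/T^2)$. This proves (a).

(b) On an arbitrary $v$, run every bisection as though $v$ were a game. The rules for aborting ensure that training still returns some predictor within budget. Given that predictor, $\hat{\boldsymbol\phi}^{\mathrm u}$ is unbiased by (2), and its $i$-th coordinate has variance at most

$$2H_{n-1}\big(T^{-3}+T^{-1}\min\{1,\operatorname{err}(h)\}\big).$$

Taking expectations proves both bounds. □

The form (1) was used only through completeness and Lemma 6(b). This yields an extension, which covers complete voting rules with several quotas.

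**Corollary 1.** *On complete games of the form $v(S)=\min_{j\le r}g_j(w^{(j)}(S))$, with $w^{(j)}\ge0$ and $g_j$ nondecreasing, error $\varepsilon$ is attainable with $\tilde O(r(n+1/\varepsilon))$ evaluations.*

**Proof.** In Lemma 6(b), $G_K$ becomes an intersection of $r$ halfspaces in the same features. For the dual game it becomes a union. Both classes have VC dimension $O(KDr\log(3r))$ [20]. Enlarge $M$ by a factor $\tilde O(r)$, take any consistent member of the class, and choose $T=\tilde O(n+1/\varepsilon)$. We claim no running time for $r>1$. □

### 6.2. Lower Bounds for Arbitrary Estimators

Each lower bound averages over a random weighted voting game. It therefore suffices to consider deterministic estimators. For even $k$, write $J_k=\binom k{k/2}$ and recall that $J_k\ge2^k/\sqrt{2k}$. Let $A$ be a uniformly random subset of $[k]=\{1,\dots,k\}$ of size $k/2$.

**Lemma 8.** *Let $k$ be even with $24\le k\le n$. Every estimator with at most $k/4$ evaluations has $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge1/(20k)$ on some weighted voting game.*

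**Proof.** Take $v(S)=\mathbb 1_{A\subseteq S}$, so that $\boldsymbol\phi=\frac2k\mathbf z(A)$. If the squared error is at most $1/(10k)$, then $\{i\in[k]:\hat\phi_i\ge1/k\}$ differs from $A$ in at most $k/10$ players.

The estimator has at most $2^{k/4}$ possible outputs, and a Hamming ball of radius $k/10$ contains at most $2^{k/2}$ subsets of $[k]$. So this accuracy is reached with probability at most $2^{3k/4}/J_k\le\frac12$. □

The next construction hides one coalition of middle size, in the spirit of [13].

**Lemma 9.** *Let $k$ be even with $2\le k\le n$. Every estimator with at most $J_k/4$ evaluations has $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge2/(kJ_k^2)$ on some weighted voting game.*

**Proof.** Use weight $k+1$ on $A$, weight $k$ on $[k]\setminus A$, weight $0$ elsewhere, and quota $k(k+1)/2$. A coalition wins exactly when $|S\cap[k]|>k/2$ or $S\cap[k]=A$.

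The least squares formula for the $k$ non-null players gives $\phi_i=\frac1k\pm\frac2{kJ_k}$, with the plus sign on $A$. The Shapley values for $A$ and for $[k]\setminus A$ are thus at distance $4/(\sqrt k\,J_k)$.

Run the estimator on the game $\mathbb 1_{|S\cap[k]|>k/2}$. For at least half of the $J_k/2$ complementary pairs, neither set occurs as $S\cap[k]$ in an evaluation. The estimator gives the same output on the two games of such a pair, so its average squared error on them is at least $4/(kJ_k^2)$. □

Let $Q(n,\varepsilon)$ be the least number of evaluations with which error $\varepsilon$ is attainable on all single-index games with $n$ players. The preceding results combine as follows.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, for $n\ge24$ and $2^{-n/2}\le\varepsilon\le c_0$,*

$$\frac{c_0}{\sqrt{\log(1/\varepsilon)}}\,\min\Big\{\frac1{\varepsilon^2},\,n+\frac1\varepsilon\Big\}\ \le\ Q(n,\varepsilon)\ \le\ C_0\log^{21}\!\Big(\frac n\varepsilon\Big)\min\Big\{\frac1{\varepsilon^2},\,n+\frac1\varepsilon\Big\}.$$

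*The upper bound is attained in expected polynomial time. The lower bound holds already for weighted voting games.*

**Proof.** For the upper bound, use either Proposition 1 or Theorem 3(a), with $T$ a sufficiently large multiple of $n+\varepsilon^{-1}\log^{11}(n/\varepsilon)$.

Lemma 8, with the largest even $k\le n$ satisfying $20k<\varepsilon^{-2}$, gives $Q=\Omega(\min\{n,\varepsilon^{-2}\})$.

In Lemma 9, take the largest even $k$ with $\sqrt k\,J_k\le1/\varepsilon$. Then $2^k\le\sqrt2/\varepsilon$, so $k\le n$. Maximality gives $J_k\ge1/(6\varepsilon\sqrt k)$, and hence $Q=\Omega\big(\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}\big)$.

Finally, $\min\{\varepsilon^{-2},n+\varepsilon^{-1}\}\le\min\{n,\varepsilon^{-2}\}+\varepsilon^{-1}$. □

### 6.3. A Lower Bound for Non-Adaptive Estimators

**Theorem 5.** *Let $2^{-n/2048}\le\varepsilon\le1/(40\sqrt n)$. Every non-adaptive estimator with error $\varepsilon$ on weighted voting games makes $\Omega\big(n/(\varepsilon\log(1/\varepsilon))\big)$ evaluations.*

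**Proof.** Let $k$ be the largest even integer with $2^k\le1/(10\varepsilon\sqrt n)$, and put $r=n-k$. Then $2\le k\le r/1024$.

Choose $A\subseteq[k]$ as above. Independently, let $B$ be a uniformly random subset of the other $r$ players, and let $q$ be uniform among the integers within $r/(16\sqrt k)$ of $r/4$. There are at least $r/(16\sqrt k)$ such integers.

Use weight $n(k+1)$ on $A$, weight $nk$ on $[k]\setminus A$, weight $1$ on $B$, weight $0$ elsewhere, and quota $nk(k+1)/2+q$. A coalition wins exactly when

$$|S\cap[k]|>k/2,\qquad\text{or}\qquad S\cap[k]=A\ \text{ and }\ |S\cap B|\ge q.$$

*The Shapley value reveals $B$.* Call $B$ *typical* if $\big||B|-r/2\big|\le2\sqrt r$. By Chebyshev's inequality, this fails with probability at most $1/16$.

For typical $B$, let $V$ be the $q$-th smallest arrival time in $B$. Its mean $q/(|B|+1)$ is within $3/(8\sqrt k)$ of $\frac12$, and its variance is at most $1/(4|B|)\le1/(64k)$. The pivotal player belongs to $B$ exactly when the members of $[k]$ present at time $V$ form the set $A$. By Bernoulli's inequality, this has probability

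$$\mathbb E\big[(V(1-V))^{k/2}\big]\ge2^{-k}\Big(1-2k\,\mathbb E\big[(V-\tfrac12)^2\big]\Big)\ge2^{-k-1}.$$

By symmetry, $\phi_i\ge2^{-k-1}/r$ for $i\in B$. Players outside $[k]\cup B$ have value $0$.

*The answers reveal little.* Fix the $\tau$ evaluated coalitions. Given $A$ and $q$, the answer for $S$ is constant unless $S\cap[k]=A$, which has probability at most $1/J_k$. In that case the answer is $\mathbb 1_{|S\cap B|\ge q}$.

The binary entropy satisfies $\mathsf H(\theta)\le2\sqrt{\min\{\theta,1-\theta\}}$. By Hoeffding's inequality, the answer thus has entropy at most $2\exp(-(q-\mathbb E|S\cap B|)^2/r)$. The sum of this bound over all integers $q$ is at most $6\sqrt r$. The mutual information between $B$ and the answers, given $A$ and $q$, is therefore at most

$$\frac{96\,\tau\sqrt k}{J_k\sqrt r}\quad\text{bits}. \tag{8}$$

Suppose that (8) is at most $r/10$, and let $\hat B=\{i\notin[k]:\hat\phi_i\ge2^{-k-2}/r\}$. Apply Fano's inequality to each of the $r$ independent bits of $B$. Since $\mathsf H$ is concave and $1-\mathsf H(1/4)>1/10$, the set $\hat B$ misclassifies at least $r/4$ players in expectation.

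At least $3r/16$ of this expectation comes from typical sets $B$. For these, each misclassified player contributes at least $(2^{-k-2}/r)^2$ to the squared error. Hence

$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge\frac{3\cdot4^{-k}}{256\,r}>\frac{4^{-k}}{100\,n}\ge\varepsilon^2,$$

a contradiction. So (8) exceeds $r/10$, which gives $\tau=\Omega(n^{3/2}2^k/k)=\Omega\big(n/(\varepsilon\log(1/\varepsilon))\big)$. □

### 6.4. Critical Assessment

The constants and logarithmic factors in our upper bound are large, and we have not tried to reduce them. The results determine the optimal rate. They do not show that Algorithms 1 and 2 beat SRS-LSS at the budgets used in [12], nor do they explain the observed ranking of SRS-LSS and KernelSHAP. When integer weights are known and moderate, exact dynamic programming remains the appropriate method.

Monotonicity is essential to our proofs. The baseline Shapley game of a generalized linear model with a monotone link is covered, after normalization, when all features move the linear score in the same direction. For mixed signs, only the general guarantee of Theorem 3(b) applies.

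## 7. Summary, Conclusions, and Outlook

Weighted voting games and airport games belong to a class on which the Monte Carlo rate is not optimal, even for an estimator that sees only evaluations. Up to logarithmic factors, the best worst-case error from $\tau$ evaluations is $\tau^{-1/2}$ while $\tau$ is below a constant multiple of $n$. It falls to $\tau^{-1}$ once $\tau$ exceeds $n$ by a polylogarithmic factor. Table 1 collects the costs.

**Table 1.** Evaluations for Euclidean error $\varepsilon$ on single-index games, up to logarithmic factors.

| Estimator | Cost | At $\varepsilon=1/n$ | Source |
|---|---|---|---|
| Importance sampling of coalitions | at most $n/\varepsilon^2$ | at most $n^3$ | [8] |
| Sampling pivotal players | at most $1/\varepsilon^2$ | at most $n^2$ | Proposition 1 |
| Any non-adaptive estimator, high accuracy | at least $n/\varepsilon$ | at least $n^2$ | Theorem 5 |
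| Optimal estimator | $\min\{\varepsilon^{-2},n+\varepsilon^{-1}\}$ | $n$ | Theorem 4 |

It remains open whether the cost $\tilde O(n+1/\varepsilon)$ persists for weights of both signs, and for games with several quotas that are not complete. A version with small logarithmic factors would allow a direct empirical comparison with the least squares estimators.
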